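\documentclass[10pt]{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\row}{\mathsf{r}}
\newcommand{\col}{\mathsf{c}}

\title[From Global Balance to Self-Trapping]{From Global Balance to Self-Trapping: The Decentralized Random Walk beyond Irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies the Decentralized Random Walk (DRW) of Aletti and Naldi, in which an agent normalizes the column and the row of every vertex it visits. The agent is known to share its time equally among the vertices when the entries lying on positive diagonals form an irreducible matrix. We ask what it does when it can only travel between parts of the graph along the other entries, which its own updates are erasing. For every initial matrix with support, these entries are shown to follow a gradient flow whose metric is given by commute times. This yields a necessary and sufficient condition for the agent to lock itself into one irreducible class. The condition depends on the values of the weights and not only on their pattern. We also prove that the irreducibility hypothesis is necessary for uniform visits. On undirected graphs made of a core with pendant bipartite pieces, the visit frequencies converge in law to normalized independent inverse Gamma variables that depend only on the sizes of the pieces. On an unweighted connected graph with nine vertices, the agent almost surely abandons two of them forever.
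\end{abstract}

\maketitle

\section{Introduction}

Matrix scaling asks for positive diagonal matrices $D_1,D_2$ that make $D_1W_0D_2$ doubly stochastic, where $W_0$ is a given nonnegative square matrix. The answer is governed by the positive diagonals of $W_0$, that is, by the permutations $\sigma$ with $\prod_i W_0(i,\sigma(i))>0$. The matrix has \emph{support} if there is one. Its \emph{positive supported part} $W_0^+$ is obtained by deleting the entries that lie on none, and it has \emph{total support} if $W_0^+=W_0$. Sinkhorn and Knopp \cite{SK} proved that a matrix with total support has a unique doubly stochastic scaling, and that alternate normalization of rows and columns converges whenever there is support. The deleted entries, which we call \emph{leaks}, tend to zero in this process.

Aletti and Naldi \cite{AN} extended the convergence to normalizations of single rows and columns in any order, and proposed to let a walker choose the order. In their Decentralized Random Walk (DRW), an agent normalizes the column and the row of its current vertex and then moves according to that row. They proved that the visit frequencies become uniform if $W_0^+$ is irreducible \cite[Theorem~4.2]{AN}.

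A strongly connected graph need not satisfy this hypothesis, as the path on four vertices shows. In that case $W_0^+$ splits into several classes, and the agent can pass from one to another only through leaks. It wears the leaks down at a speed that depends on where it spends its time, and this in turn depends on the leaks. Does it keep moving between the classes, and how does it divide its time? To our knowledge these questions have not been considered. Three lines of work are close to them.

\textbf{Rates without total support} are known for the alternating algorithm. Wang \cite{Wang} proved the sharp $O(1/t)$ bound on the marginal error, and Holmes \cite{Holmes} found its first two asymptotic terms for matrices with two diagonal blocks. In these works the order of the updates is prescribed. Moreover, $1/t$ is exactly the borderline for our question, which turns on whether individual entries are summable in time.

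\textbf{Gradient flows of sums of exponentials} have expansions in iterated logarithms, with coefficients given by a hierarchy of quadratic programs. This was found by Haiden, Katzarkov, Kontsevich and Pandit \cite{HKKP} for flows on quiver representations, and by Soudry, Hoffer, Nacson, Gunasekar and Srebro \cite[Theorem~13]{Soudry} for linear classifiers. We borrow this hierarchy.

\textbf{Freezing Markov chains}, whose jump probabilities are prescribed and of order $1/t$, have occupation measures with Dirichlet and related limit laws \cite{DS,BCl}. In the DRW the jump probabilities are produced by the trajectory itself, as for reinforced walks \cite{Pem}, and the limit laws are different.

\smallskip

Our main result, Theorem~\ref{thm:main}, holds for every $W_0$ with support. Each fully indecomposable block $\beta$ of the doubly stochastic scaling $B$ of $W_0^+$ moves as a rigid body of mass
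\[
M_\beta=\sum_{(i,j)\in\beta}B_{ij}\cdot(\text{commute time between $i$ and $j$}).
\]
While the agent is in its class, the block is driven by the net weight of the leaks entering it. The errors in this description, accumulated over all time, converge almost surely. This precision lets us decide exactly when a class can trap the agent, critical cases included (Theorem~\ref{thm:trap}). For a family of $6\times6$ matrices with a fixed pattern, trapping is possible if and only if a certain weight is less than $1/2$. In the setting of \cite{AN}, the same theorem gives the exact order of decay of every leak.

We then show that the hypothesis of Aletti and Naldi is necessary: without it, uniform frequencies have probability zero (Theorem~\ref{thm:uniform}). For a family of undirected graphs we find the law that replaces the uniform limit (Theorem~\ref{thm:law}). We do not classify traps made of several classes, although Proposition~\ref{prop:nine} shows that they exist. For matrices without support we prove only Theorem~\ref{thm:uniform}.

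The paper is arranged in three further sections. Section~2 introduces blocks, leaks and masses, and collects the deterministic estimates. Section~3 proves the main theorem and characterizes the trapping classes. Section~4 contains the two applications to visit frequencies.

\section{Blocks, leaks and entropy}

Throughout, $V=\{1,\dots,N\}$ and $W_0$ is a nonnegative $N\times N$ matrix without null rows or columns. A \emph{line} is a row $\row_i$ or a column $\col_j$. To \emph{normalize} a line is to divide it by its sum.

\begin{defn}[Decentralized Random Walk, \cite{AN}]
Fix $X_1\in V$. For $t\ge1$, obtain $W_t$ from $W_{t-1}$ by normalizing column $X_t$ and then row $X_t$, and let
\[
\PP(X_{t+1}=j\mid\F_t)=W_t(X_t,j),\qquad \F_t=\sigma(X_1,\dots,X_t).
\]
The \emph{visit frequencies} are $\nu_t(k)=t^{-1}\#\{s\le t\colon X_s=k\}$.
\end{defn}

Unless otherwise stated, $W_0$ has support. By \cite{SK} there is a unique doubly stochastic matrix of the form $B=D_1W_0^+D_2$ with $D_1,D_2$ positive diagonal.

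\begin{defn}
A pair $(i,j)$ is a \emph{main edge} if $B_{ij}>0$, and a \emph{leak} if $W_0(i,j)>0=B_{ij}$. The \emph{classes} are the communicating classes of $B$, and $S(i)$ is the class of $i$. The \emph{blocks} are the connected components of the graph on the $2N$ lines that joins $\row_i$ to $\col_j$ for each main edge $(i,j)$. For a leak $e=(i,j)$, we denote by $e^-$ the block of $\row_i$ and by $e^+$ the block of $\col_j$. The leak \emph{touches} a class $S$ if $i\in S$ or $j\in S$, and it is an \emph{exit} of $S$ if $i\in S$ and $j\notin S$.
\end{defn}

Since $B$ is doubly stochastic, each class is closed for $B$ and has uniform invariant law. Each block $\beta$ has as many rows as columns, and they all belong to one class $S(\beta)$. A class may contain several blocks. The following fact is part of the Dulmage--Mendelsohn decomposition \cite{DM}.

\begin{lem}\label{lem:acyclic}
The arcs $e^-\to e^+$ form an acyclic digraph, without loops, on the set of blocks.
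\end{lem}
\begin{proof}
Complete a cycle of leaks to a closed walk on the lines, using main edges inside the blocks. Add $\delta$ to an entry of $B$ whenever the walk traverses it from row to column, and subtract $\delta$ for the opposite direction. For small $\delta>0$ the result is doubly stochastic, vanishes where $W_0$ does, and is positive on a leak. By Birkhoff's theorem that leak lies on a positive diagonal of $W_0$, a contradiction.
\end{proof}

\begin{defn}[Mass of a block]
Consider the Markov chain with matrix $B$ on a class $S$. For $i\neq j$ in $S$, let $K_{ij}$ be the expected time to go from $i$ to $j$ and back, and let $K_{ii}=|S|$ be the expected return time. The \emph{mass} of a block is
\[
M_\beta=\sum_{(i,j)\in\beta}B_{ij}K_{ij},
\]
where the sum runs over the main edges of $\beta$.
\end{defn}

We use a standard identity for irreducible chains \cite[Chapter~2]{AF}: for $i\ne j$,
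\begin{equation}\label{eq:commute}
K_{ij}=\frac{|S|}{\PP_i(\text{the chain hits $j$ before returning to $i$})}.
\end{equation}

\subsection{Entropy along the normalizations}

Put $A=D_1W_0D_2$. Every matrix met by the DRW has the form
\begin{equation}\label{eq:potentials}
W(i,j)=A_{ij}\exp(u_i-v_j).
\end{equation}
We call $u_i$ and $v_j$ the \emph{potentials} of $\row_i$ and $\col_j$. Normalizing a line changes only its own potential. As in \cite{Cs}, we measure progress by the relative entropy
\[
\Psi(W)=\sum_{e\text{ main}}\Big(W(e)-B(e)+B(e)\log\frac{B(e)}{W(e)}\Big)+\sum_{e\text{ leak}}W(e),\qquad \Psi_t=\Psi(W_t).
\]
Normalizing a line of sum $1+d$ lowers $\Psi$ by $d-\log(1+d)\geq 0$. Hence the process stays in the set $\mathcal W$ of matrices \eqref{eq:potentials} with $\Psi(W)\le\Psi(W_0)$. On $\mathcal W$ all entries are bounded and the main entries are bounded away from zero. The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, are deterministic and uniform on $\mathcal W$. In particular,
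\begin{equation}\label{eq:Psi}
\Psi(W)\asymp\sum_{e\text{ main}}(W(e)-B(e))^2+\sum_{e\text{ leak}}W(e).
\end{equation}
A normalization as above lowers $\Psi$ by at least $cd^2$, and changes $W$ by $|d|$ in the entrywise $L_1$ norm.

For a class $S$ and a block $\beta$, define
\[
\varepsilon_S(W)=\sum_{i\in S\text{ or }j\in S}|W(i,j)-B_{ij}|,\qquad
F_\beta(W)=\sum_{e\colon e^+=\beta}W(e)-\sum_{e\colon e^-=\beta}W(e).
\]
Let $\rho_S(W)$ be the sum of $|\text{line sum}-1|$ over the $2|S|$ lines of $S$, and let $\ell_S(W)$ be the total weight of the leaks touching $S$. The next lemma is a local version of the estimates in \cite[Lemmas~3.5 and~3.6]{Wang}.

\begin{lem}\label{lem:local}
Let $W\in\mathcal W$, let $\beta$ be a block of the class $S$, and let $\omega_\beta$ be the largest difference between two potentials of $\beta$. Then
\[
\omega_\beta\le C\varepsilon_S,\qquad \varepsilon_S\le C(\rho_S+\ell_S),\qquad |F_\beta|\le\rho_S.
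\]
\end{lem}
\begin{proof}
On main edges $u_i-v_j=\log(W(i,j)/B_{ij})$. Since $\beta$ is connected, $\omega_\beta\asymp\max_{e\in\beta}|W(e)-B(e)|$, which gives the first bound. Shift the potentials of $\beta$ by a constant so that they lie in $[0,\omega_\beta]$. Summing the terms in $u_i$ by rows and those in $v_j$ by columns,
\[
c\,\omega_\beta^2\le\sum_{(i,j)\in\beta}(W(i,j)-B_{ij})(u_i-v_j)\le\omega_\beta(\rho_S+2\ell_S).
\]
Applied to every block of $S$, this gives the second bound. Finally, $F_\beta$ is the total of the column sums of $\beta$ minus the total of its row sums, and there are equally many of each.
\end{proof}

Write $\varepsilon_t=\varepsilon_{S(X_t)}(W_{t-1})$ and $\rho_t=\rho_{S(X_t)}(W_{t-1})$. During step $t$ the quantity $\varepsilon_{S(X_t)}$ is at most $4\varepsilon_t$, and each entry is multiplied by $1+O(\varepsilon_t)$. Therefore
\begin{equation}\label{eq:step}
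\sum_j|W_t(X_t,j)-B(X_t,j)|\le4\varepsilon_t,\qquad
\sum_{e\text{ leak}}|W_t(e)-W_{t-1}(e)|\le C\varepsilon_t^2 .
\end{equation}

\section{Commute times and the slow dynamics of $(W_t)_t$}

For each block define
\[
\phi_\beta(t)=\frac1{M_\beta}\sum_{s\le t}\one_{X_s\in S(\beta)}\,F_\beta(W_{s-1}).
\]

\begin{thm}\label{thm:main}
Let $W_0$ have support. Almost surely, for every line of every block $\beta$, the difference between its potential at time $t$ and $\phi_\beta(t)$ converges to a finite limit. Consequently there are random constants $a_e\in(0,\infty)$ such that, for every leak $e$,
\[
W_t(e)\sim a_e\exp\big(\phi_{e^-}(t)-\phi_{e^+}(t)\big)\qquad\text{as }t\to\infty.
\]
\end{thm}

Thus the blocks of the current class follow the gradient flow of $\sum_e a_e\exp(\phi_{e^-}-\phi_{e^+})$ in the metric $\sum_\beta M_\beta\,d\phi_\beta^2$, while the other blocks stand still.

The proof needs two preliminary results. The first says that the part of the matrix around the agent approaches $B$ in a square summable way. This does not follow from the decrease of $\Psi$ alone, since a class can have all its line sums equal to $1$ while large leaks flow through it. The point is that the agent then follows the flow downstream.

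\begin{prop}\label{prop:square}
For every $t\geq1$, $\ \E\big[\sum_{s\ge t}\varepsilon_s^2\mid\F_t\big]\le C\Psi_{t-1}$.
\end{prop}
\begin{proof}
Since $(W_{s-1},X_s)_s$ is a Markov chain and the constants are uniform on $\mathcal W$, we may take $t=1$. Fix $T$ and write $[f_s]=\E\sum_{s=1}^Tf_s$. For a leak $e=(i,j)$ put
\[
Z=[\varepsilon_s^2],\qquad H_e^-=[\one_{X_s\in S(i)}W_{s-1}(e)^2],\qquad H_e^+=[\one_{X_s\in S(j)}W_{s-1}(e)^2].
\]
Let $G_s$ be the event that $X_s,\dots,X_{s+N^2}$ include every vertex of $S(X_s)$. The main entries are bounded below, so $\PP(G_s\mid\F_s)\ge c$.

On $G_s$ every line of $S(X_s)$ is normalized during these steps. Its error in $W_{s-1}$ is then at most the sum of the amounts $|d|$ of the normalizations performed in these steps. Hence $\rho_s^2\one_{G_s}\le C(\Psi_{s-1}-\Psi_{s+N^2})$, and
\begin{equation}\label{eq:rho}
[\rho_s^2]\le C\Psi_0 .
\end{equation}
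The last two bounds of Lemma~\ref{lem:local} now give
\begin{equation}\label{eq:ZH}
Z\le C\Psi_0+C\sum_e(H_e^-+H_e^+),\qquad H_e^+\le C\Psi_0+C\sum_{f\colon f^-=e^+}H_f^- .
\end{equation}
We claim that also
\begin{equation}\label{eq:downstream}
H_e^-\le C\Psi_0+C\sqrt{H_e^+Z}.
\end{equation}
If $S(i)=S(j)$, this is clear from $H_e^-=H_e^+\le Z$. Otherwise let $Y_s=\one_{X_s\in S(j)}W_{s-1}(e)\in[0,\Psi_0]$. If $X_s=i$, then $Y_s=0$ and $\E[Y_{s+1}\mid\F_s]\ge W_s(e)^2$. If $X_s\in S(j)$, then $\E[Y_{s+1}\mid\F_s]\ge(1-C\varepsilon_s)Y_s$. In the remaining cases $Y_s=0$. Summing over $s$ and using the Cauchy--Schwarz inequality,
\[
[\one_{X_s=i}W_s(e)^2]\le\Psi_0+C[\varepsilon_sY_s]\le\Psi_0+C\sqrt{H_e^+Z}.
\]
On $G_s\cap\{X_s\in S(i)\}$ there is $s'\in[s,s+N^2]$ with $X_{s'}=i$, and $W_{s-1}(e)\le CW_{s'}(e)$. The times $s'>T$ contribute at most $C\Psi_0$. Thus $H_e^-\le C[\one_{X_s=i}W_s(e)^2]+C\Psi_0$, and \eqref{eq:downstream} follows.

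If $Z\le\Psi_0$ there is nothing more to prove, so let $\delta=\Psi_0/Z<1$. By Lemma~\ref{lem:acyclic}, the longest path of leaks starting with $e$ has some length $k\le N$. Induction on $k$ in \eqref{eq:ZH} and \eqref{eq:downstream} gives $H_e^\pm\le C\delta^{2^{-k}}Z$. The first bound in \eqref{eq:ZH} then yields $1\le C\delta^{2^{-N}}$, that is, $Z\le C\Psi_0$. Let $T\to\infty$.
\end{proof}

The second result averages over the motion inside a class, by the Poisson equation method of stochastic approximation \cite{BMP}. Fix a class $S$ of size $n$. Let $s_p$ be the time of the $p$-th visit to $S$, and put $\xi_p=X_{s_p}$ and $\eta_p=\varepsilon_{s_p}$. If $s_p=\infty$, let $\xi_p$ be a fixed vertex of $S$ and $\eta_p=0$.

\begin{lem}\label{lem:average}
The following statements hold almost surely.
\begin{enumerate}
\item[(a)] If $f_p\colon S\to\mathbb R$ is $\F_{s_p}$-measurable and $\max f_p-\min f_p\le C\eta_p$, then the series $\sum_p\big(f_p(\xi_{p+1})-Bf_p(\xi_p)\big)$ converges.
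\item[(b)] If the leak $e$ touches $S$ and $k\in S$, then $\sum_sW_{s-1}(e)\big(\one_{X_s=k}-\frac1n\one_{X_s\in S}\big)$ converges.
\item[(c)] For $k\in S$, $\ \nu_t(k)-\nu_t(S)/n\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:step}, on $\{s_p<\infty\}$ the law of $\xi_{p+1}$ given $\F_{s_p}$ is within $C\eta_p$ of $B(\xi_p,\cdot)$ in total variation. So the terms in (a) are $O(\eta_p)$ and have conditional means $O(\eta_p^2)$. Since $\E\sum\eta_p^2<\infty$, part (a) follows from the convergence of $L_2$-bounded martingales.

For (b) and (c) we need only consider the event that $S$ is visited infinitely often. Choose $g$ on $S$ with $g-Bg=\one_{\{k\}}-1/n$, so that
\[
\one_{\xi_p=k}-\tfrac1n=\big(g(\xi_{p+1})-Bg(\xi_p)\big)+\big(g(\xi_p)-g(\xi_{p+1})\big).
\]
The first bracket is bounded, with conditional mean $O(\eta_p)\to0$, and the second telescopes. The martingale law of large numbers gives (c). For (b), multiply by $W_{s_p-1}(e)\le\eta_p$. The first series converges by (a). The second converges by summation by parts, because $W_{s_p-1}(e)$ tends to $0$ and has finite variation by \eqref{eq:step}.
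\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta$ be a block of $S$. If $S$ is visited finitely often, the potentials of $\beta$ and $\phi_\beta$ are eventually constant. For the other case we build an average of the potentials, depending on the position of the agent, whose drift comes only from the leaks.

Let $(i,j)\in\beta$ with $i\ne j$, and start the chain $B$ at $k\in S$. Let $g_{ij}(k)$ be its expected number of visits to $j$ before it hits $i$, and $g'_{ij}(k)$ its expected number of visits to $i$ before it hits $j$, time $0$ included. For a loop $(i,i)\in\beta$ put $g_{ii}\equiv1$ and $g'_{ii}\equiv0$. In both cases
\begin{equation}\label{eq:green}
g_{ij}-Bg_{ij}=\one_{\{j\}}-\one_{\{i\}}=-(g'_{ij}-Bg'_{ij}),\qquad g_{ij}(i)=\one_{i=j},\qquad g'_{ij}(j)=0 .
\end{equation}
Indeed, the first identity holds off $i$ by a first step decomposition, and at $i$ because both sides sum to zero over $S$. The second is symmetric. Hence $g_{ij}+g'_{ij}$ is harmonic, and so constant. Evaluating at $i$ and using \eqref{eq:commute}, the constant is $K_{ij}/n$.

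For a vector of potentials $z=(u,v)$ define
\[
\Phi_z(k)=\sum_{(i,j)\in\beta}B_{ij}\big(g_{ij}(k)\,u_i+g'_{ij}(k)\,v_j\big).
\]
The coefficients sum to $M_\beta/n$ for every $k$. Therefore, for every line $x$ of $\beta$,
\begin{equation}\label{eq:rigid}
\Phi_z(k)=\frac{M_\beta}{n}\,z(x)+O(\omega_\beta).
\end{equation}

Let $k=\xi_p$, and let $z=(u,v)$ and $z'=(u',v')$ be the potentials before and after step $s_p$. They differ only in $u_k$ and $v_k$. By \eqref{eq:green},
\begin{align*}
\Phi_{z'}(k)-\Phi_z(k)&=\one_{\col_k\in\beta}\,B_{kk}(u'_k-u_k),\\
B\Phi_{z'}(k)-\Phi_{z'}(k)&=\one_{\col_k\in\beta}\sum_iB_{ik}(v'_k-u'_i)+\one_{\row_k\in\beta}\sum_jB_{kj}(u'_k-v'_j).
\end{align*}
Adding these gives the exact identity
\begin{equation}\label{eq:drift}
B\Phi_{z'}(k)-\Phi_z(k)=\one_{\col_k\in\beta}\sum_iB_{ik}(v'_k-u_i)+\one_{\row_k\in\beta}\sum_jB_{kj}(u'_k-v'_j).
\end{equation}
Just after column $k$ is normalized, its main entries are $B_{ik}\exp(u_i-v'_k)$, with exponents $O(\eta_p)$. Together with the leaks of that column they sum to $1$. The same holds for row $k$ at the end of the step. Expanding the exponentials,
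\begin{align*}
\sum_iB_{ik}(v'_k-u_i)&=\sum_{i\colon(i,k)\text{ leak}}W_{s_p-1}(i,k)+O(\eta_p^2),\\
\sum_jB_{kj}(u'_k-v'_j)&=-\sum_{j\colon(k,j)\text{ leak}}W_{s_p-1}(k,j)+O(\eta_p^2).
\end{align*}

Now sum \eqref{eq:drift} over $p\le P$. By Lemma~\ref{lem:average}(b), the right side is $\frac{M_\beta}n\phi_\beta(s_P)$ plus a convergent sequence. On the left side, \eqref{eq:rigid} and Lemma~\ref{lem:local} show that Lemma~\ref{lem:average}(a) applies to $f_p=\Phi_{z'}$. We may therefore replace $B\Phi_{z'}(\xi_p)$ by $\Phi_{z'}(\xi_{p+1})$, up to a convergent series. The potentials of $\beta$ do not change while the agent is outside $S$, so the resulting sum telescopes. By \eqref{eq:rigid} it equals $M_\beta/n$ times the potential of $x$ at time $s_P$, plus a convergent sequence. This proves the first assertion, and the second follows from \eqref{eq:potentials}.
\end{proof}

\subsection{Characterization of the trapping classes}

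We first recall the hierarchy of \cite{HKKP,Soudry}. A finite family $(w_e)_{e\in E_1}$ in a Euclidean space is \emph{separable} if some $h$ satisfies $\langle w_e,h\rangle\ge1$ for all $e$. If it is separable and nonempty, let $h^1$ be the shortest such vector, and call $e$ \emph{tight} if $\langle w_e,h^1\rangle=1$. Then $h^1=\sum\lambda_ew_e$ for some multipliers $\lambda\ge0$ supported on the tight indices. These multipliers form a convex set, so one of them has a largest support $P_1\neq\varnothing$. Let $E_2$ be the set of tight indices outside $P_1$.

Project the vectors $(w_e)_{e\in E_2}$ on the orthogonal complement of $\{w_e\colon e\in P_1\}$. The projected family is again separable. Otherwise a convex combination of $(w_e)_{e\in E_2}$ would lie in the span of $(w_e)_{e\in P_1}$, and adding a small multiple of this relation to $\lambda$ would enlarge its support. Repeating the construction until no index is left, we obtain $h^2,P_2,h^3,P_3,\dots$

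\begin{defn}
An index is \emph{active} if it belongs to some $P_k$.
\end{defn}

Let $\log_k$ be the $k$-fold iterated logarithm and put, for large $t$,
\[
\gamma_e(t)=\exp\Big(-\sum_k\langle w_e,h^k\rangle\log_kt\Big)=t^{-\langle w_e,h^1\rangle}(\log t)^{-\langle w_e,h^2\rangle}\cdots .
\]
For $e\in P_k$, the first $k$ numbers $\langle w_e,h^j\rangle$ equal $1$ and the later ones vanish. For an inactive $e$, they are not all equal to $1$, and the first one different from $1$ is larger than $1$. By Bertrand's test,
\begin{equation}\label{eq:bertrand}
\sum_t\gamma_e(t)=\infty\iff e\text{ is active}.
\end{equation}

Given a class $S$, we apply this construction to the space of real functions on the blocks of $S$, with inner product $\langle h,h'\rangle=\sum_\beta M_\beta h_\beta h'_\beta$. The set $E_1$ consists of the leaks touching $S$, and $w_e$ is defined by
\[
\langle w_e,h\rangle=h_{e^+}-h_{e^-},\qquad\text{where $h=0$ on the blocks outside $S$}.
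\]
We call $S$ separable if this family is separable.

\begin{thm}\label{thm:trap}
Let $W_0$ have support, and let $S$ be a class that can be reached from $X_1$ in the graph of $W_0$. Let $\mathcal T_S$ be the event that $X_t\in S$ for all large $t$. Then
\[
\PP(\mathcal T_S)>0\iff\text{$S$ is separable and none of its exits is active}.
\]
Almost surely on $\mathcal T_S$, for every leak $e$ touching $S$, the ratio $W_t(e)/\gamma_e(t)$ has a limit in $(0,\infty)$.
\end{thm}

We need the expansion of \cite{HKKP,Soudry} when the coefficients of the flow converge with no known rate. We include a proof of this variant.

\begin{lem}\label{lem:flow}
Let $(w_e)_{e\in E_1}$ be separable. Let $\phi$ be locally Lipschitz, with
\[
\phi'(t)=\sum_ea_e(t)\exp(-\langle w_e,\phi(t)\rangle)\,w_e\quad\text{a.e.},\qquad a_e(t)\to a_e\in(0,\infty).
\]
Then $\phi(t)-\sum_kh^k\log_kt$ converges.
\end{lem}
\begin{proof}
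We use induction on $|E_1|$, the empty case being trivial. Constants in this proof may depend on $\phi$. Let $\lambda$ be a multiplier with support $P_1$. Put $z(s)=\phi(\ee^s)-sh^1$ and $y_e=\langle w_e,z\rangle$. Then
\[
z'=\sum_e\big(b_e(s)\ee^{-y_e}-\lambda_e\big)w_e,\qquad b_e(s)=a_e(\ee^s)\,\ee^{-s(\langle w_e,h^1\rangle-1)} .
\]
For large $s$, each term of $\langle z,z'\rangle=\sum y_e(b_e\ee^{-y_e}-\lambda_e)$ is bounded above. Hence $z=O(\sqrt s)$, and the terms of $z'$ with non-tight $e$ are integrable. Add to $z(s)$ their integral over $[s,\infty)$, which is $o(1)$. After this change,
\[
z'=-h^1+\sum_{e\in P_1\cup E_2}(a_e+o(1))\,\ee^{-y_e}w_e .
\]

Let $J=J_1+J_2$, where $J_1(z)=\sum_{P_1}(\lambda_ey_e+a_e\ee^{-y_e})$ and $J_2(z)=\sum_{E_2}a_e\ee^{-y_e}$. Since $\sum_{P_1\cup E_2}a_e\ee^{-y_e}=|h^1|^2-\langle h^1,\nabla J\rangle$, we have $z'=-\nabla J+o(1)(1+|\nabla J|)$. Therefore
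\begin{equation}\label{eq:lyap}
\frac{d}{ds}J(z(s))\le-\tfrac12|\nabla J|^2+o(1).
\end{equation}
Let $\Pi$ be the orthogonal projection on the span of $(w_e)_{e\in P_1}$. Then $J_1$ is a strictly convex and coercive function of $\Pi z$; call its minimum $J^*$. If $E_2\ne\varnothing$, then $J_2\le-\langle h^2,\nabla J\rangle$. So along any sequence with $\nabla J\to0$ we have $J_2\to0$, then $\nabla J_1\to0$, and hence $J\to J^*$. It follows that $|\nabla J|$ is bounded away from zero on $\{J\ge J^*+\delta\}$, for each $\delta>0$. By \eqref{eq:lyap}, $J(z(s))\to J^*$, and so $\Pi z(s)$ converges.

Consequently $(I-\Pi)z$ satisfies the hypotheses of the lemma, in the variable $s$, for the projected family indexed by $E_2$. The induction hypothesis concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Work first on $\mathcal T_S$, and let $\phi(t)$ be the vector of the $\phi_\beta(t)$ for the blocks of $S$. The other $\phi_\beta$ are eventually constant. By Theorem~\ref{thm:main}, for $e\in E_1$ and large $t$,
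\[
W_t(e)\sim a'_e\exp(-\langle w_e,\phi(t)\rangle),\qquad\phi(t+1)-\phi(t)=\sum_{e\in E_1}W_t(e)\,w_e ,
\]
with $a'_e\in(0,\infty)$. Since $W_t(e)\le\varepsilon_{t+1}\to0$, every $\langle w_e,\phi(t)\rangle$ tends to $+\infty$, so $S$ is separable. The increments of $\phi$ tend to zero, so Lemma~\ref{lem:flow} applies to its linear interpolation. This proves the last assertion.

Suppose that an exit $e=(i,j)$ is active. On $\mathcal T_S$, \eqref{eq:bertrand}, \eqref{eq:step} and Lemma~\ref{lem:average}(b) give $\sum_t\one_{X_t=i}W_t(e)=\infty$. By the conditional Borel--Cantelli lemma, $e$ is then crossed infinitely often. Hence $\PP(\mathcal T_S)=0$.

Conversely, let $S$ be separable with no active exit. Restarting the walk when it reaches $S$ does not change $B$, so we may assume $X_1\in S$. Let $q_t=\sum_{j\notin S}W_t(X_t,j)\le\min(1-c,4\varepsilon_t)$. Let $\PP^S$ be the law of the walk that performs the same normalizations but moves to $j\in S$ with probability $W_t(X_t,j)/(1-q_t)$. Then
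\begin{equation}\label{eq:stay}
\PP(X_t\in S\text{ for all }t)=\E^S\prod_t(1-q_t).
\end{equation}
The proof of \eqref{eq:rho} is unchanged under $\PP^S$. If $h$ is a separating vector, then
\[
\ell_S(W)\le\sum_{e\in E_1}W(e)(h_{e^+}-h_{e^-})=\sum_\beta h_\beta F_\beta(W)\le C\rho_S(W).
\]
By Lemma~\ref{lem:local}, $\varepsilon_t\le C\rho_t$, and so $\E^S\sum\varepsilon_t^2<\infty$. The proofs of Lemma~\ref{lem:average} and Theorem~\ref{thm:main} used only this bound and the fact that the transition probabilities are within $C\varepsilon_t$ of $B$. Hence the first paragraph of this proof applies under $\PP^S$. By \eqref{eq:bertrand}, $\sum q_t<\infty$ holds $\PP^S$-almost surely, and \eqref{eq:stay} is positive.
\end{proof}

\begin{rem}
If $W_0^+$ is irreducible, then $\mathcal T_V$ is certain. Theorem~\ref{thm:trap} then gives the exact order of every vanishing entry in \cite[Theorem~4.2]{AN}.
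\end{rem}

Support and total support depend only on the pattern of $W_0$. The masses depend on the weights, and so does trapping.

\begin{cor}
For $0<p<1$ consider the irreducible matrix
\[
W_0=\begin{pmatrix}
p&1-p&0&0&0&0\\
0&0&1&0&0&0\\
0&0&1&1&0&0\\
0&0&0&1&1&0\\
1-p&p&0&0&1&1\\
0&0&1&0&0&1
\end{pmatrix}.
\]
The DRW almost surely visits every vertex infinitely often if and only if $p\ge1/2$.
\end{cor}
\begin{proof}
The classes are $S=\{1,\dots,5\}$ and $\{6\}$. The second has a single block, with a leak entering and a leak leaving, so it is not separable. The blocks of $S$ are
\[
\beta_1=\{\row_1,\row_5,\col_1,\col_2\},\quad\beta_2=\{\row_4,\col_5\},\quad\beta_3=\{\row_3,\col_4\},\quad\beta_4=\{\row_2,\col_3\}.
\]
By \eqref{eq:commute}, $K_{12}=K_{51}=5/(1-p)$, and $K_{ij}=5$ on the other main edges of $S$. So the masses are $10(1+p),5,5,5$.

The leaks $(5,5),(4,4),(3,3)$ impose $h_{k+1}-h_k\ge1$ for $k=1,2,3$. The exit $(5,6)$ imposes $h_1\le-1$, and $(6,3)$ imposes $h_4\ge1$. The shortest solution is
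\[
h^1=(-\alpha,1-\alpha,2-\alpha,3-\alpha),\qquad\alpha=\max\Big(1,\frac6{5+2p}\Big).
\]
This is certified by the multipliers $5(6-3\alpha)$, $5(5-2\alpha)$, $5(3-\alpha)$, $5((5+2p)\alpha-6)$ and $0$, in the same order. For $p<1/2$ the exit is not tight. For $p>1/2$ it belongs to $P_1$. For $p=1/2$ it is the only element of $E_2$, and so it belongs to $P_2$. Apply Theorem~\ref{thm:trap}, noting that every vertex of a class visited infinitely often is visited infinitely often.
\end{proof}

\section{Applications}

We give two applications to the visit frequencies. The first determines the matrices for which the DRW achieves uniform visits. The second describes what happens instead on some undirected graphs.

\subsection{When the frequencies are uniform}

\begin{thm}\label{thm:uniform}
Let $W_0$ be any nonnegative matrix without null rows or columns. If $W_0$ has support and $W_0^+$ is irreducible, then $\nu_t$ converges almost surely to the uniform distribution. In every other case this event has probability zero. Moreover, if $W_0$ has support and $W_0^+$ is reducible, then almost surely $\nu_t$ does not converge to a strictly positive vector.
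\end{thm}
\begin{proof}
The first assertion is \cite[Theorem~4.2]{AN}, and also follows from Lemma~\ref{lem:average}(c). If $\nu_t$ tends to the uniform distribution, then any limit point of the matrices $\frac Nt\#\{s\le t\colon(X_s,X_{s+1})=(i,j)\}$ is doubly stochastic and vanishes where $W_0$ does. By Birkhoff's theorem, $W_0$ has support. It remains to prove the last assertion.

Let $(a,b]$ be a time interval in which every vertex is visited at least $q\geq1$ times, and let $R=\sum_{a<s\le b}\varepsilon_s^2$. A main entry does not change between the last visit to its class and time $b$, so $(W_b(e)-B(e))^2\le CR$. For a leak $e=(i,j)$, some visit $s\in(a,b]$ to $i$ has $W_{s-1}(e)\le\varepsilon_s\le\sqrt{R/q}$. By \eqref{eq:step}, $W_b(e)\le\sqrt{R/q}+CR$. With \eqref{eq:Psi} we obtain
\begin{equation}\label{eq:round}
\Psi_b\le C(R+1/q).
\end{equation}

Fix $\delta>0$ and a power of two $k$, and let $t=2^m$ be large. Let $G_m$ be the event that each of the $k$ equal parts of $(t,2t]$ contains at least $\delta t/k$ visits to every vertex. Applying \eqref{eq:round} to the part with the smallest $R$ gives
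\[
\Psi_{2t}\one_{G_m}\le\frac Ck\sum_{s>t}\varepsilon_s^2+\frac{Ck}{\delta t}.
\]
By Proposition~\ref{prop:square}, we can choose $k$ so large that
\[
\E[2t\Psi_{2t}\one_{G_m}\mid\F_t]\le\tfrac12\,t\Psi_t+Ck/\delta .
\]
Hence, for fixed large $m_0$, the sequence $\E[2^m\Psi_{2^m};\,G_{m_0}\cap\dots\cap G_{m-1}]$ is bounded.

Let $D_m$ be the number of $s\in(t,2t]$ for which $(X_s,X_{s+1})$ is a leak. The total weight of the leaks at these times is at most $\Psi_t$, so $\E[D_m\mid\F_t]\le t\Psi_t$. By Fatou's lemma, $\liminf D_m<\infty$ almost surely on $\bigcap_{m\ge m_0}G_m$.

If $\nu_t$ has a strictly positive limit, this intersection occurs for some $m_0$ and some rational $\delta$. On the other hand, for each fixed $k'$ and all large $t$, each of $k'$ equal parts of $(t,2t]$ then contains visits to two different classes. This forces $D_m\to\infty$. So a strictly positive limit has probability zero.
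\end{proof}

\subsection{Undirected graphs and inverse Gamma frequencies}

Let $W_0$ be symmetric with zero diagonal. The row and the column of a vertex are then disjoint and have equal sums, so every $W_t$ is symmetric. By uniqueness, so is $B$.

\begin{defn}
Such a weighted graph is a \emph{core with pendant pieces} if $V$ has a partition $S_0,S_1,\dots,S_r$, with $r\ge1$, such that:
\begin{itemize}
\item the graph induced on each $S_l$ is connected and its matrix has total support;
\item the graph on $S_0$ is not bipartite, and for $l\ge1$ the graph on $S_l$ is bipartite with sides $U_l,U'_l$;
\item every other edge joins $S_0$ to some $U_l$, and each $U_l$ receives at least one such edge.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:law}
Let $W_0$ be a core with pendant pieces, and let $n_l=|S_l|$. Let $\Gamma_1,\dots,\Gamma_r$ be independent Gamma variables with shapes $n_l-1$ and scale $1$. Then $\nu_t$ converges in law to the probability vector proportional to
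\[
1\ \text{ at each vertex of }S_0,\qquad\frac{n_l-1}{\Gamma_l}\ \text{ at each vertex of }S_l\quad(l\ge1).
\]
\end{thm}

The limit does not depend on the weights, on the shapes of the pieces, or on the number of edges attaching them. For a triangle with a pendant path of two edges, the fraction of time spent off the triangle tends in law to $2/(2+3\Gamma)$, with $\Gamma$ standard exponential. Since the limit vector is strictly positive, Theorem~\ref{thm:uniform} shows that $\nu_t$ itself almost surely has no limit.

\begin{proof}
\emph{Step 1: the masses.}
A positive diagonal must match the rows of $U'_l$ with all the columns of $U_l$, and symmetrically. So the classes are $S_0,\dots,S_r$, and the leaks are the edges between them. The core is a single block $\beta_0$, and $F_{\beta_0}(W_t)=0$ by symmetry. For $l\ge1$, let $\beta_l$ be the block formed by the rows of $U_l$ and the columns of $U'_l$.

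For the conductances $B_{ij}$ on $S_l$, the commute time is $K_{ij}=n_lR_{ij}$, where $R_{ij}$ is the effective resistance \cite[Chapter~3]{AF}. Foster's theorem \cite{Foster} states that $\sum B_{ij}R_{ij}=n_l-1$, the sum being over the undirected edges. Each of these occurs once in $\beta_l$, whose mass is therefore
\[
M_l=n_lm_l,\qquad m_l=n_l-1 .
\]

Let $L_l(t)=t\nu_t(S_l)$. Let $x_l(t)$ be the total weight in $W_t$ of the leaks from $S_l$ to $S_0$, which equals the total weight in the opposite direction. By Theorem~\ref{thm:main}, for a random $a_l>0$,
\[
x_l(t)\sim a_l\ee^{-\psi_l(t)},\qquad\psi_l(t)=\frac1{M_l}\sum_{s\le t}\one_{X_s\in S_l}\,x_l(s-1).
\]
Suppose $S_l$ is visited infinitely often. At the visits, $x_l(s-1)\le\varepsilon_s\to0$, so each of them increases $\ee^{\psi_l}$ by $a_l/M_l+o(1)$. Hence
\begin{equation}\label{eq:xL}
x_l(t)\sim M_l/L_l(t),\qquad\psi_l(t)-\log L_l(t)\text{ converges}.
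\end{equation}
By Lemma~\ref{lem:average}(b), the conditional probabilities of leaving $S_l$ then have infinite sum. So $S_0$ is visited infinitely often in all cases. At those visits every $x_l$ tends to zero, which forces $\psi_l\to\infty$. Thus every class is visited infinitely often, and \eqref{eq:xL} holds for all $l\geq1$. We may now assume $X_1\in S_0$.

\smallskip
\emph{Step 2: independent clocks.}
We use an embedding in the spirit of Rubin's construction \cite{Davis}. Say that a step has type $(0,l)$ if it goes from $S_0$ to $S_l$, and type $(l,0)$ if it goes back. Give each type an independent unit rate Poisson process and a clock $\Lambda$ starting at $0$.

At each step, test the types in a fixed order until one is accepted. If a type has conditional probability $q$ given the earlier rejections, advance its clock by $-\log(1-q)$, but stop and accept the type if the clock meets a new Poisson point. Then draw $X_{t+1}$ from its conditional law, using an independent auxiliary variable. By lack of memory, this constructs the DRW.

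Here $q\le\min(1-c,C\varepsilon_t)$. So the increment of a clock differs from the probability of its type given $\F_t$ by $O(\varepsilon_t^2)$ if no type is accepted, and by $O(\varepsilon_t)$ otherwise. The second case has conditional probability $O(\varepsilon_t)$, so these errors are summable by Proposition~\ref{prop:square}. With Lemma~\ref{lem:average}(b), \eqref{eq:step} and \eqref{eq:xL}, we find that
\begin{equation}\label{eq:clocks}
\Lambda_{l0}(t)-m_l\log L_l(t)\qquad\text{and}\qquad\Lambda_{0l}(t)-\frac1{n_0}\sum_{s\le t}\one_{X_s\in S_0}\,x_l(s-1)
\end{equation}
converge almost surely.

Fix $l$. Let $(T_j)$ and $(T'_j)$ be the Poisson points of the types $(l,0)$ and $(0,l)$. The numbers $y_j=\exp(T_j/m_l)$ form a Poisson process on $(1,\infty)$ with intensity $m_l\,dy/y$. Mark $y_j$ with the standard exponential variable $\zeta(y_j)=T'_{j+1}-T'_j$. Extend this marked process independently to $(0,\infty)$, and put
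\[
\vartheta_l(y)=\sum_{\text{points }y'\le y}y'\,\zeta(y').
\]
The functions $\vartheta_l$ are independent, and $\vartheta_l(t\,\cdot)/t$ has the law of $\vartheta_l$ for every $t>0$.

Let $z_j$ be the value of $L_l/M_l$ at the $j$-th exit from $S_l$, with $z_0=0$. Let $\tau_j$ be the value of $L_0/n_0$ at the $j$-th entrance. By \eqref{eq:xL} and \eqref{eq:clocks}, there are a random $b_l>0$ and a convergent sequence $(\kappa_j)$ such that
\[
z_j\sim b_ly_j,\qquad\tau_{j+1}-\tau_j=(b_l+o(1))\,y_j\big(\zeta(y_j)+\kappa_{j+1}-\kappa_j\big).
\]
These increments are positive and $\tau_j\to\infty$. Summing them and using Kronecker's lemma, we get $\tau_{j+1}=(b_l+o(1))\vartheta_l(y_j)+o(y_j)$. Define $\theta_l(y)=\tau_{j+1}$ for $z_j\le y<z_{j+1}$. For each $\delta\in(0,1)$ and all large $y$,
\begin{equation}\label{eq:sandwich}
(1-\delta)b_l\vartheta_l\big((1-\delta)y/b_l\big)-\delta y\le\theta_l(y)\le(1+\delta)b_l\vartheta_l\big((1+\delta)y/b_l\big)+\delta y .
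\end{equation}
By construction, at every time the vector $L=(L_0,\dots,L_r)$ satisfies
\begin{equation}\label{eq:curve}
\theta_l\big((L_l/M_l)-\big)\le L_0/n_0\le\theta_l(L_l/M_l),\qquad l=1,\dots,r,
\end{equation}
with the convention $\theta_l(0-)=0$.

\smallskip
\emph{Step 3: passage to the limit.}
Give the nondecreasing right-continuous functions the topology of convergence at continuity points. For fixed $K$, removing the points below $K$ changes $\vartheta_l(t\,\cdot)/t$ by at most $\vartheta_l(K)/t\to0$. So, as $t\to\infty$, the rescaled functions are asymptotically independent of any event determined by the marked points below $K$, the times $T'_1$ and the auxiliary variables. As $K$ grows, these events approximate every event. In particular, the rescaled functions are asymptotically independent of $(b_l)_l$. By scale invariance and \eqref{eq:sandwich}, $(\theta_l(t\,\cdot)/t)_l$ converges in law to $(\vartheta_l)_l$.

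Let $Y_l$ be the right-continuous inverse of $\vartheta_l$. With $\vartheta_l$ in place of $\theta_l$, and $\tau=L_0/n_0$, condition \eqref{eq:curve} reads $Y_l(\tau-)\le L_l/M_l\le Y_l(\tau)$. By scale invariance $Y_l$ has no fixed jump time, so by independence no two of these functions jump together. The solutions therefore form a continuous monotone curve. It has exactly one point $L^*(t)$ whose coordinate sum $|L^*(t)|$ equals $t$. The inequalities \eqref{eq:curve} are preserved under limits, and hence $L(t)/t$ converges in law to $L^*(1)$.

\smallskip
\emph{Step 4: the law of $L^*(1)$.}
The process $Y_l$ is an increasing self-similar Markov process of the kind studied in \cite{BC}. It leaves a level $y$ at rate $1/y$, and then lands above $z>y$ with probability $(y/z)^{m_l}$. By Campbell's formula,
\[
\E\,\ee^{-q\vartheta_l(y)}=\exp\Big(-m_l\int_0^y\frac{q\,du}{1+qu}\Big)=(1+qy)^{-m_l}.
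\]
So $Y_l(\tau)$ has the law of $\tau/\Gamma_l$, with density $p_\tau(y)=\tau^{m_l}y^{-m_l-1}\ee^{-\tau/y}/(m_l-1)!$. At time $\tau$, its mean rate of jumps across a level $z$ is
\begin{equation}\label{eq:flux}
\int_0^z\frac1y\Big(\frac yz\Big)^{m_l}p_\tau(y)\,dy=\frac z\tau\,p_\tau(z).
\end{equation}

Let $f$ be bounded, continuous and homogeneous of degree $0$. Put
\[
Q=(n_0,M_1/\Gamma_1,\dots,M_r/\Gamma_r),\qquad\Theta(\tau)=n_0\tau+\sum_lM_lY_l(\tau).
\]
By scale invariance, the integrals of $f(L^*(t))\,dt/t$ over $[1,\Theta(1)]$ and over $[2,\Theta(2)]$ have the same mean, which is finite since $\E\log\Theta(1)<\infty$. Hence
\[
(\log2)\,\E f(L^*(1))=\E\int_{\Theta(1)}^{\Theta(2)}f(L^*(t))\frac{dt}t=\sum_{l=0}^r\E\int f(L^*)\frac{dL^*_l}{|L^*|},
\]
where the last integrals are taken along the part of the curve with $1<\tau\le2$. The $l$-th term equals $(\log2)\,\E[f(Q)Q_l/|Q|]$. For $l=0$ this follows from $dL_0^*=n_0\,d\tau$. For $l\ge1$ it follows from \eqref{eq:flux} and the independence of the $Y_l$. Summing over $l$ gives $\E f(L^*(1))=\E f(Q)$.

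Thus $L(t)/t$ converges in law to $Q/|Q|$. Lemma~\ref{lem:average}(c) divides each coordinate equally among the vertices of its class, and $M_l/n_l=n_l-1$.
\end{proof}

The pieces in Theorem~\ref{thm:law} are attached directly to the core. If they are attached to one another, the agent can lose part of the graph with certainty.

\begin{prop}\label{prop:nine}
Let $W_0$ be the adjacency matrix of the connected graph on $\{1,\dots,9\}$ with edges
\[
12,\ 23,\ 31,\ 34,\ 45,\ 56,\ 67,\ 68,\ 89 .
\]
Then $W_0$ has support, and from any starting vertex the DRW almost surely visits $8$ and $9$ only finitely many times.
\end{prop}
\begin{proof}
The positive diagonals rotate the triangle and exchange the pairs $45$, $67$ and $89$. So the classes are $\{1,2,3\}$, $\{4,5\}$, $\{6,7\}$ and $\{8,9\}$.

On the edges we have $W_t(i,j)=d_id_j$, where initially $d\equiv1$ and a visit to $i$ replaces $d_i$ by $1/\sum_{j\sim i}d_j$. These updates preserve $d_8\le1\le d_9$. The bounds on the main entries give $d_4d_5\ge c$ and $d_3^2=W_t(1,3)W_t(2,3)/W_t(1,2)\ge c$. Hence
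\[
W_t(6,8)\le d_6\le C\,W_t(3,4)W_t(5,6).
\]
Let $Y_t=W_{t-1}(3,4)\one_{X_t\ge6}\ge0$. The entry $(3,4)$ does not change while $X_t\ge6$, so
\[
\E[Y_{t+1}-Y_t\mid\F_t]=W_t(3,4)W_t(5,6)\,(\one_{X_t=5}-\one_{X_t=6}).
\]
Both leaks touch the class $\{4,5\}$, so their product is at most $C\varepsilon_t^2$ when $X_t=5$. Summing over $t$ and using Proposition~\ref{prop:square},
\[
\E\sum_t\one_{X_t=6}\,W_t(6,8)\le CY_1+C\,\E\sum_t\varepsilon_t^2<\infty .
\]
So the agent enters $\{8,9\}$ finitely often. For this class the constraints are $h\le-1$ on the block $\{\row_8,\col_9\}$ and $h\ge1$ on the block $\{\row_9,\col_8\}$. Its exit is therefore active, and by Theorem~\ref{thm:trap} the agent does not stay there forever.
\end{proof}

\end{document}
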